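# Dual variables in scalar reinforcement problems with $L^1$-bounded weights: a dichotomy for the limit flux

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — Let $(a_n)$ be weights on a bounded convex open subset of $\mathbb R^N$, bounded in $L^1$ and bounded away from zero, whose energies $\int a_n|\nabla u|^p$, $1<p<\infty$, epi-converge to $E$. We study what $E$ says about the fluxes in the Neumann problem. If the limit potential $u$ satisfies $E(u\wedge t)+E(u\vee t)=E(u)$ for all $t$, the fluxes converge to a measure given by a formula in $E$ and $u$. If it does not, and $p\le N-1$, then every vector measure in equilibrium with the load is the limit flux of another such sequence with the same limit energy. For $p=2$, $N\ge3$ and $E$ local, we find all limit Lagrangians: they are parametrized by the continuous nonnegative quadratic forms that vanish on gradients.

*Key words:* Epi-convergence, Lagrangians, dual variables, reinforcement, high contrast, nonlocal effects.

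---

For uniformly elliptic symmetric problems, convergence of the energies implies weak convergence of the fluxes ([1], [2]). Azé, Attouch and Wets [3] developed a convergence theory for saddle functions that reaches the dual variables in more general situations. Their last application (*see* also [4]) is a reinforcement problem whose conductivities are bounded only in $L^1$, so that the fluxes converge as measures. The method needs the epi-limit of the *perturbed* energies, which they compute for one plane layer. For a general reinforcement two questions arise. What does the limit of the unperturbed energies say about the limit flux? And which limit Lagrangians occur?

Under additional hypotheses the limit energy is known to be an integral functional on regular functions. Equi-integrability suffices [5]. So does a bound in $L^r$ with $r>(N-1)/p$, or in $L^1$ if $p>N-1$ [6]. For $p=2$, Briane and Casado-Díaz [7] treat the fluxes under these bounds by a div-curl lemma. With a mere $L^1$ bound and $p\le N-1$, nonlocal terms can appear [8]. In the quadratic case the limit is a Dirichlet form [9], and Camar-Eddine and Seppecher [10] determined the closure of the energies when no bound is imposed. That closure theorem concerns the primal variable only.

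We assume the $L^1$ bound and a uniform lower bound, and work with Neumann conditions on a convex domain. Section 1 fixes the framework. In Section 2 we prove that the fluxes converge, to a limit determined by the limit energy, whenever the energy of the limit potential splits at every level (Theorem 2.2). No regularity of the potential and no integral representation is assumed. Section 3 contains the constructions. In Section 4 we show that for $p\le N-1$ the failure of this condition leaves no restriction on the limit flux other than equilibrium (Theorem 4.1). For $p=2$ the theorem covers any finite-dimensional space of loads. In Section 5 we classify the limit Lagrangians of local quadratic energies for $N\ge 3$ (Theorem 5.1). For nonlocal energies we do not describe the whole Lagrangian.

## 1. EPI-LIMITS OF THE PERTURBED ENERGIES

Let $\Omega\subset\mathbb R^N$ be bounded, open and convex, with $0\in\Omega$. Let $1<p<\infty$, $p'=p/(p-1)$ and $q=\min(p,2)$. We put $\mathscr C=C(\bar\Omega;\mathbb R^N)$ and $\mathscr M=\mathscr C^*$. Measures always converge in the weak\* sense. A *gradient* in $\mathscr C$ is a field $\nabla v$ with $v\in C^1(\bar\Omega)$.

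A *weight* is a bounded measurable function $a$ with positive infimum. Its perturbed energy is

$$F_a(u,\varphi)=\int_\Omega a\,|\nabla u+\varphi|^p\,dx,\qquad u\in W^{1,p}(\Omega),\ \varphi\in\mathscr C,$$

extended by $+\infty$ to the other $u\in L^p(\Omega)$. A sequence of weights is *admissible* if, for some $\alpha>0$ and $M<\infty$,

$$a_n\ge\alpha,\qquad \limsup_n\int_\Omega a_n\le M.\tag{1.1}$$

We write $F_n\to F$ if $F_n(\cdot,\varphi)$ epi-converges to $F(\cdot,\varphi)$ in $L^p$ for every $\varphi$. Under (1.1) the functions $F_{a_n}^{1/p}$ are uniformly Lipschitz in $\varphi$ and control $\|\nabla u+\varphi\|_p$. The convergence is therefore the sequential weak $\times$ strong epi-convergence on $W^{1,p}\times\mathscr C$ used in [3]. It can be tested on countably many $\varphi$, and under these uniform bounds it is compact and metrizable ([11], Theorems 8.5 and 10.22).

Let $\mathscr L(\alpha,M)$ be the set of limits of sequences $F_{a_n}$ satisfying (1.1), and let $\mathscr L$ be the union of these sets. A diagonal argument gives:

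(1.2) *If $F_j\in\mathscr L(\alpha,M_j)$ and $\limsup M_j\le M$, a subsequence converges to an element of $\mathscr L(\alpha,M)$.*

By truncation, $F_a\in\mathscr L(\alpha,\int a)$ also for unbounded integrable $a\ge\alpha$.

We write $E_n=F_{a_n}(\cdot,0)$. If $E_n$ epi-converges to $E$ in $L^p$, we call $E$ the *limit energy*. The *energy* of $F\in\mathscr L$ is $F(\cdot,0)$. A *recovery sequence* for $u\in\operatorname{dom}E$ satisfies $u_n\to u$ in $L^p$ and $E_n(u_n)\to E(u)$.

A *load* is a function $f\in L^{p'}(\Omega)$ with mean zero. Its *potential* $u_n$ minimizes $E_n(v)-p\int fv$ among functions with mean zero, and its *flux* is

$$\sigma_n=a_n|\nabla u_n|^{p-2}\nabla u_n.\tag{1.3}$$

By Hölder's inequality, $\|\sigma_n\|_1^p\le E_n(u_n)^{p-1}\int a_n$. The flux belongs to the equilibrium set

$$\mathscr S(f)=\Big\{\sigma\in\mathscr M:\ \langle\sigma,\nabla v\rangle=\int_\Omega fv\ \text{ for all }v\in C^1(\bar\Omega)\Big\}.$$

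The limit problem has a unique potential $u$. Indeed, if $v_n$ and $w_n$ are recovery sequences for two minimizers, uniform convexity of $L^p$ gives $E_n(v_n-w_n)\to0$. Hence $(u_n)$ is a recovery sequence for $u$.

The *limit Lagrangian* associated with $F\in\mathscr L$ is

$$K(u,\sigma)=\inf_\varphi\big[\tfrac1pF(u,\varphi)-\langle\sigma,\varphi\rangle\big]-\int fu .$$

By [3], Theorem 3.2, $F_{a_n}\to F$ implies that the Lagrangians epi/hypo-converge to $K$ in the extended sense. Since $F$ and $K$ determine each other, we work with $F$.

We shall often use the following consequence of Taylor's formula and Hölder's inequality. For $|t|\le1$,

$$0\le\int a|g+th|^p-\int a|g|^p-pt\int a|g|^{p-2}g\cdot h\le C|t|^q,\tag{1.4}$$

where $C$ depends only on $p$ and on bounds for $\int a|g|^p$ and $\int a|h|^p$.

**LEMMA 1.1.** — *Let $F\in\mathscr L(\alpha,M)$ and let $f$ be a load. The function*
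$$m_F(\varphi)=\min_v\Big[F(v,\varphi)-p\int fv\Big]$$
*has a Gâteaux derivative $p\,\sigma_F(f)\in\mathscr M$ at $0$. If $(a_n)$ is admissible and $F_{a_n}\to F$, then $\sigma_n\to\sigma_F(f)$. The map $F\mapsto\sigma_F(f)$ is continuous on $\mathscr L(\alpha,M)$.*

*Proof.* — Write $m_n$ for the function attached to $F_{a_n}$. The Euler equation and (1.4) give

$$0\le m_n(t\varphi)-m_n(0)-pt\langle\sigma_n,\varphi\rangle\le C|t|^q .$$

Since $m_n\to m_F$ pointwise, these inequalities hold for $m_F$ and any cluster point of $(\sigma_n)$. This proves the first two assertions. In the limit, $C$ depends only on $\Omega,p,\alpha,M,f,\varphi$, so the same argument proves the third. □

## 2. JUMP-FREE POTENTIALS: CONVERGENCE OF THE FLUXES

In this section $N$ and $p$ are arbitrary, and $(a_n)$ is admissible with limit energy $E$.

**DEFINITION 2.1.** — *A function $u\in\operatorname{dom}E$ is jump-free if*

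$$E(u\wedge t)+E(u\vee t)=E(u)\quad\text{for every }t\in\mathbb R .$$

*The energy $E$ is local if every $u\in\operatorname{dom}E$ is jump-free.*

The inequality $\le$ always holds, by lower semicontinuity. For a term $\iint|u(x)-u(y)|^pdJ$ it is strict as soon as $J$ charges pairs with $u(x)<t<u(y)$.

Let $Z(s)=\operatorname{dist}(s,2\mathbb Z)$. For $\xi\in\mathbb R^N$ and positive $\rho\in C^1(\bar\Omega)$, put

$$I_\rho(\xi)=\limsup_{\lambda\to\infty}\ \sup_{s\in\mathbb R}\ \lambda^{-p}E\big(\rho\,Z(\lambda(u+\xi\cdot x)+s)\big).$$

This quantity depends only on $E$ and $u$. For any recovery sequence $(u_n)$ we define $\sigma_n$ by (1.3) and set $\nu_n=a_n|\nabla u_n|^p$.

**THEOREM 2.2.** — *Let $u$ be jump-free and let $(u_n)$ be a recovery sequence. Then $\nu_n$ and $\sigma_n$ converge to measures $\nu(u)$ and $\sigma(u)$ on $\bar\Omega$, characterized by*

$$I_\rho(\xi)=\int\rho^p\,d\nu(u)+p\,\xi\cdot\int\rho^p\,d\sigma(u)+o(|\xi|)\quad\text{for all positive }\rho\in C^1(\bar\Omega).\tag{2.1}$$

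*In particular, if the limit potential of a load is jump-free, all admissible sequences with limit energy $E$ have the same limit flux.*

Differentiating localized energies to obtain fluxes is a known method under standard growth conditions [12]. Rapidly oscillating test functions are a classical way to isolate the local part of a Dirichlet form [13]. What makes these ideas work here is the following div-curl lemma. Call $(r_n)$ *null* if $r_n\to0$ in $L^p$ and $\sup E_n(r_n)<\infty$.

**LEMMA 2.3.** — *For a recovery sequence of $u\in\operatorname{dom}E$, the following are equivalent:*

(i) *$u$ is jump-free;*

(ii) *$\int|r_n|\nu_n\to0$ for every uniformly bounded null sequence $(r_n)$;*

(iii) *$\int g_n\sigma_n\cdot\nabla r_n\to0$ for every null sequence $(r_n)$ and every uniformly bounded $(g_n)$ with $\sup E_n(g_n)<\infty$.*

*Proof.* — If $(r_n)$ is null, then $\liminf E_n(u_n+tr_n)\ge E(u)$ for all $t$. By (1.4), every recovery sequence therefore satisfies

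$$\int\sigma_n\cdot\nabla r_n\to0.\tag{2.2}$$

Next let $D_\varepsilon$ be either $\{|s|>1/\varepsilon\}$ or $\{|s-t|<\varepsilon\}$, and let $T_\varepsilon(s)=\int_0^s1_{\mathbb R\setminus D_\varepsilon}$. Since $T_\varepsilon u\to u$ and $E$ is lower semicontinuous,

$$\limsup_n\int_{\{u_n\in D_\varepsilon\}}\nu_n\le E(u)-E(T_\varepsilon u)\longrightarrow0\quad\text{as }\varepsilon\to0.\tag{2.3}$$

(i) ⇒ (ii). We have $E_n(u_n\wedge t)+E_n(u_n\vee t)=E_n(u_n)$. So (i) implies that $u_n\vee t$ is a recovery sequence for $u\vee t$, and (2.2) gives $\int_{\{u_n>t\}}\sigma_n\cdot\nabla r_n\to0$. Integrating over $|t|<k$, we get by dominated convergence

$$\int S(u_n)\,\sigma_n\cdot\nabla r_n\to0,\qquad S(s)=\int_{-k}^k1_{\{s>t\}}\,dt .$$

Subtract this from (2.2), written for the null sequence $S(u_n)r_n$. We obtain $\int_{\{|u_n|<k\}}r_n\nu_n\to0$. Apply this to $|r_n|$ and use (2.3).

(ii) ⇒ (iii). Let $\bar r_n$ be $r_n$ truncated at $\pm1$. By (ii), $\int_{\{|r_n|\ge1\}}\nu_n\to0$, so Hölder's inequality allows us to replace $r_n$ by $\bar r_n$. Now

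$$\int g_n\sigma_n\cdot\nabla\bar r_n=\int\sigma_n\cdot\nabla(g_n\bar r_n)-\int\bar r_n\sigma_n\cdot\nabla g_n .$$

The first term tends to zero by (2.2). The second is bounded by $(\int|\bar r_n|\nu_n)^{1/p'}E_n(g_n)^{1/p}$.

(iii) ⇒ (i). Write a recovery sequence for $u\vee t$ as $w_n=u_n\vee t+r_n$, with $(r_n)$ null. Let $S:\mathbb R\to[0,1]$ be Lipschitz, equal to $0$ below $t$ and to $1$ above $t+\varepsilon$. By convexity,

$$a_n|\nabla w_n|^p\ge S(u_n)\,(\nu_n+p\,\sigma_n\cdot\nabla r_n).$$

Hence $E(u\vee t)\ge\limsup\int_{\{u_n\ge t+\varepsilon\}}\nu_n$. Add the analogous inequality for $u\wedge t$ and use (2.3). □

*Proof of Theorem 2.2.* — The functions $\rho^p$ span a dense subspace of $C(\bar\Omega)$. It is therefore enough to prove (2.1) when $\nu_n\to\nu$ and $\sigma_n\to\sigma$. Fix $|\xi|\le1$ and set

$$v_n=u_n+\xi\cdot x,\qquad\theta_n=\lambda v_n+s,\qquad z_n=\lambda^{-1}\rho Z(\theta_n).$$

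Let $z$ be the limit of $z_n$ in $L^p$. We have

$$\nabla z_n=\rho Z'(\theta_n)\nabla v_n+\lambda^{-1}Z(\theta_n)\nabla\rho .$$

By the $L^1$ bound, the last term is $O(1/\lambda)$ in $L^p(a_n\,dx)$, uniformly in $n$ and $s$. From $E(z)\le\liminf E_n(z_n)$ and (1.4) we obtain

$$I_\rho(\xi)\le\int\rho^pd\nu+p\,\xi\cdot\int\rho^pd\sigma+C|\xi|^q .$$

For the lower bound, write a recovery sequence for $z$ as $w_n=z_n+r_n$, with $(r_n)$ null. Take a $2$-periodic $S\in C^1$ with $|S|\le1$, let $\kappa$ be the mean of $SZ'$, and put $g_n=\rho^{p-1}S(\theta_n)$. Young's inequality gives

$$a_n|\nabla w_n|^p\ge p\,g_n\sigma_n\cdot\nabla w_n-(p-1)\rho^p\nu_n .$$

By Lemma 2.3 (iii) the contribution of $r_n$ vanishes in the limit. Thus

$$E(z)\ge p\limsup_n\int\rho^p(SZ')(\theta_n)\,\sigma_n\cdot\nabla v_n-(p-1)\int\rho^pd\nu-C/\lambda .$$

The integrals under the $\limsup$ are bounded uniformly in $n$ and $s$. Average over $s\in(0,2)$, use Fatou's lemma, and let $\lambda\to\infty$:

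$$I_\rho(\xi)\ge p\kappa\int\rho^p(d\nu+\xi\cdot d\sigma)-(p-1)\int\rho^pd\nu .$$

Since $\kappa$ can be taken arbitrarily close to $1$, (2.1) follows. □

*Remark.* — For the thin-layer energy $\int_\Omega|\nabla u|^2+k\int_\Sigma|\nabla_\Sigma u|^2$, formula (2.1) gives $\sigma(u)=\nabla u\,dx+k\nabla_\Sigma u\,ds$. This is the measure found in [3], Section 5.2, under Dirichlet conditions. In our setting it is the limit flux of *every* admissible sequence with that limit energy.

## 3. NETWORKS AND HIDDEN SHEETS

From now on $1<p\le N-1$, so that $N\ge3$. Segments then have zero $p$-capacity ([14], Section 4.7), and thin wires can cross the medium without exchanging current with it. This mechanism underlies [8] and [10]. We need a version that keeps track of $\varphi$ and of the $L^1$ norm.

We say that a continuous functional $G\ge0$ on $L^p\times\mathscr C$ *can be added at cost $m$* if

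$$F\in\mathscr L(\alpha,M)\quad\Longrightarrow\quad F+G\in\mathscr L(\alpha,M+m).$$

By (1.2) it suffices to check this for $F=F_a$ and $M=\int a$, with $a$ a weight. Costs add up under sums. The property passes to pointwise limits of functionals whose $p$-th roots are uniformly Lipschitz, with the upper limit of the costs.

We write $\int_{[x,y]}\varphi$ for the line integral along the oriented segment, and $\Psi^*\varphi=D\Psi^T\varphi(\Psi)$.

**PROPOSITION 3.1.** — (a) *Let $J\ge0$ be a measure on $\Omega\times\Omega$ whose marginals have bounded densities. Then*

$$G_J(u,\varphi)=\iint\Big|u(y)-u(x)+\int_{[x,y]}\varphi\Big|^pdJ$$

*can be added at cost $\iint|x-y|^pdJ$.*

(b) *Let $U\subset\mathbb R^d$ be bounded, open and convex. Let $B$ be a bounded measurable field of $d\times d$ matrices on $U$ with bounded inverse, and let $\Psi\in W^{1,p}(U;\bar\Omega)$. Let $\beta\ge0$, with $U=\Omega$ if $\beta>0$. Then*

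$$G(u,\varphi)=\min_{v\in W^{1,p}(U)}\Big\{\int_U|B(\nabla v+\Psi^*\varphi)|^p+\beta\int_\Omega\Big|v-u+\int_{[x,\Psi(x)]}\varphi\Big|^pdx\Big\}\tag{3.1}$$

*can be added at cost*
$$N^p\sum_{i=1}^N\int_U|B\nabla\Psi^i|^p+\beta\int_\Omega|\Psi-x|^p .$$
*The terms containing $\beta$ are omitted when $\beta=0$.*

One may think of (3.1) as a second conductor $U$, placed in $\Omega$ by a map $\Psi$ that need not be injective.

We first create points at which wires can be attached. Let $(D_i)$ be the Voronoi cells in $\Omega$ of a maximal $h$-separated set. They are convex, with diameter at most $2h$ and volume at least $ch^N$. Choose an interior point $X_i$ of each cell, called a *pin*. Fix $s\in(N-p,N)$ and put

$$\pi_h(x)=h\,(|x-X_i|/h)^{-s}\quad\text{on }D_i .$$

Then $\int\pi_h\le Ch$.

Let $V_h$ be the space of $u\in W^{1,p}$ with $\int\pi_h|\nabla u|^p<\infty$, with its natural norm. Since $|x|^{-s}$ is a Muckenhoupt $A_1$ weight, mollification shows that $C^1(\bar\Omega)$ is dense in $V_h$. Let $u_{D_i}$ denote the mean of $u$ on $D_i$. The potential estimate ([15], Lemma 7.16) and Hölder's inequality give

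$$|u(X_i)-u_{D_i}|^p\le C\Big(\int_{D_i}\frac{|\nabla u|}{|x-X_i|^{N-1}}\Big)^p\le Ch^{p-1-N}\int_{D_i}\pi_h|\nabla u|^p .$$

Thus $u(X_i)$ is a continuous functional on $V_h$. The same estimate on balls shows that it is the limit of the means over $B(X_i,r)$ as $r\to0$, uniformly on bounded subsets of $V_h$. With $P_hu=\sum u(X_i)1_{D_i}$, Poincaré's inequality yields

$$\|P_hu-u\|_p^p\le Ch^{p-1}\int(1+\pi_h)|\nabla u|^p.\tag{3.2}$$

A *network* has finitely many nodes in $\Omega$, including the pins, with any four of them affinely independent. Its edges are segments $e=[y,y']$ between nodes, with conductances $c_e\ge0$. Distinct edges meet only at nodes. Put

$$W(u,\varphi)=\min\Big\{\sum_ec_e\Big|v(y')-v(y)+\int_e\varphi\Big|^p:\ v(X_i)=u(X_i)\text{ for all }i\Big\},$$

where $v$ ranges over the functions on the nodes.

**LEMMA 3.2.** — *For a weight $a\ge\alpha$, the functional $F_{a+\pi_h}+W$ belongs to $\mathscr L\big(\alpha,\int(a+\pi_h)+\sum c_e|e|^p\big)$.*

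*Proof.* — As in [16], we regard the network as a measure, $\mu=\sum c_e|e|^{p-1}\mathcal H^1|_e$. Let $\rho_r$ be the normalized indicator of $B(0,r)$, and let $a_r=a+\pi_h+\mu*\rho_r$. By (1.2) it suffices to show that $F_{a_r}\to F_{a+\pi_h}+W$ as $r\to0$.

Suppose that $u_r\to u$ in $L^p$ with $F_{a_r}(u_r,\varphi)$ bounded. Then $u_r\to u$ weakly in $V_h$, so $v_r=u_r*\rho_r$ satisfies $v_r(X_i)\to u(X_i)$. Jensen's inequality, used twice, gives

$$\int(\mu*\rho_r)|\nabla u_r+\varphi|^p\ge\sum_ec_e\Big|v_r(y')-v_r(y)+\int_e\varphi*\rho_r\Big|^p .$$

The lower bound follows.

For the upper bound we may take $u\in C^1(\bar\Omega)$, by density. Let $v$ be optimal for $W(u,\varphi)$. Choose $w_0\in C^1(\bar\Omega)$ equal to $v$ at the nodes and to $u$ near the pins. On each edge let $g_e$ be the constant tangent field whose line integral is $v(y')-v(y)+\int_e\varphi$.

The field $g_e-\varphi-\nabla w_0$ has zero line integral on $e$. It can therefore be approximated in $L^p(e;\mathbb R^N)$ by gradients of smooth functions whose supports avoid the nodes and the other edges. Adding these functions to $w_0$, we get $w\in C^1(\bar\Omega)$, equal to $u$ near the pins, with

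$$\int|\nabla w+\varphi|^pd\mu\le W(u,\varphi)+\varepsilon .$$

The network has zero capacity, so there are smooth $\chi_k$, equal to $1$ near it, with $\chi_k\to0$ in $W^{1,p}$. Then $u_k=u+\chi_k(w-u)\to u$ in $V_h$, and

$$\lim_{r\to0}F_{a_r}(u_k,\varphi)=F_{a+\pi_h}(u_k,\varphi)+\int|\nabla w+\varphi|^pd\mu .$$

Lower semicontinuity of the upper epi-limit finishes the proof. □

*Proof of Proposition 3.1.* — Since $\|\pi_h\|_1\to0$, we have $F_{a+\pi_h}\to F_a$. By Lemma 3.2 and (3.2), it suffices to find networks such that $W_h(u_h,\varphi)\to G(u,\varphi)$ whenever $P_hu_h\to u$ in $L^p$, with $\limsup\sum c_e|e|^p$ at most the stated cost.

(a) Join $X_i$ to $X_j$ with conductance $J(D_i\times D_j)$. Both requirements follow from the bounds on the marginals and the uniform continuity of $\varphi$.

(b) We first simplify the data. We may replace $B$ by $(B^TB)^{1/2}$. Approximate it almost everywhere by continuous fields with the same bounds. Approximate $\Psi$ in $W^{1,p}$ by maps in $C^1(\bar U;\Omega)$, which is possible by convexity. The minima (3.1) and the costs converge, so we may assume this regularity.

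The function $|B\xi|^p$ is a constant multiple of $\int_{S^{d-1}}|\xi\cdot B^T\theta|^pd\theta$. Use Riemann sums, rational directions and a partition of unity to approximate it, within a factor arbitrarily close to $1$, by a finite sum

$$j(y,\xi)=\sum_kw_k(y)\,|k\cdot\xi|^p,\qquad k\in\mathbb Z^d\setminus\{0\}.$$

We may assume that the $w_k$ are continuous and positive on $\bar U$, and that the coordinate vectors occur among the $k$. It is enough to treat $j$ in place of $|B\xi|^p$.

For each $y\in h\mathbb Z^d\cap U$ put a node at $\Psi(y)$. Join the nodes of $y$ and $y+hk$ with conductance $h^{d-p}w_k(y)$. Let $y(x)$ be a nearest point of $h\mathbb Z^d\cap U$ to $x$. If $\beta>0$, join $X_i$ to the node of $y$ with conductance $\beta\,|\{x\in D_i:y(x)=y\}|$. Move all nodes by at most $h^2$ to put them in general position.

With $v_h(x)=v(y(x))$, the expression minimized in $W_h(u_h,\varphi)$ is

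$$\sum_{y,k}h^dw_k(y)\Big|\frac{v(y+hk)-v(y)}h+k\cdot\Psi^*\varphi(y)+o(1)\Big|^p+\beta\int_\Omega\Big|v_h-P_hu_h+\int_{[x,\Psi(x)]}\varphi+o(1)\Big|^p,$$

where the errors are uniform. Sampling a function of $C^1(\bar U)$ gives $\limsup W_h\le G$.

For the converse, take minimizers. They are bounded in $L^p_{\rm loc}(U)$; when $\beta=0$ we first subtract constants and use the discrete Poincaré inequality. Along a subsequence, $v_h$ converges weakly in $L^p_{\rm loc}$ to some $v$, and its difference quotients converge weakly to $k\cdot\nabla v$. Lower semicontinuity on compact subsets gives $v\in W^{1,p}(U)$ and $\liminf W_h\ge G$.

Finally,

$$\sum c_e|e|^p\to\int_U\sum_kw_k|D\Psi\,k|^p+\beta\int_\Omega|\Psi-x|^p,$$

and $\sum_kw_k|D\Psi\,k|^p\le N^p\sum_ij(y,\nabla\Psi^i)$. □

## 4. POTENTIALS WITH JUMPS: EVERY EQUILIBRIUM FLUX OCCURS

**THEOREM 4.1.** — *Let $1<p\le N-1$, and let $E$ be the limit energy of an admissible sequence $a_n\ge\alpha$.*

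(a) *Suppose that the limit potential of the load $f$ is not jump-free. Then every $\sigma\in\mathscr S(f)$ is the limit flux of an admissible sequence $(b_n)$ with limit energy $E$. One can take*
$$b_n\ge\alpha/2,\qquad\limsup_n\int b_n\le C(1+\|\sigma\|^p),$$
*with $C$ independent of $\sigma$.*

(b) *Let $p=2$, and let $V$ be a finite-dimensional space of loads. The loads in $V$ whose limit potential $u_f$ is jump-free form a subspace $V_0$. A linear map $\Lambda:V\to\mathscr M$ gives the limit fluxes of a single admissible sequence with limit energy $E$ if and only if*
$$\Lambda f\in\mathscr S(f)\ \text{ for } f\in V,\qquad\Lambda f=\sigma(u_f)\ \text{ for } f\in V_0 .$$

The exponent of $\|\sigma\|$ in (a) is optimal, by the estimate following (1.3).

The idea is as follows. By Lemma 2.3, part of the energy is spent on sets that a null sequence separates from the bulk. We move these sets along a long curve, using the potential itself as the parameter. This changes the flux but not the limit energy.

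For $\Psi\in W^{1,p}(\Omega;\bar\Omega)$, define $\Psi_\#\sigma_n\in\mathscr M$ by $\langle\Psi_\#\sigma_n,\varphi\rangle=\int\sigma_n\cdot\Psi^*\varphi$.

**LEMMA 4.2.** — *Suppose that (1.1) holds and $F_{a_n}\to F$, with energy $E$. Let $\theta_1,\dots,\theta_m>0$ have sum $1$. For each $j$, let $\Psi_n^j\in W^{1,p}(\Omega;\bar\Omega)$ tend to the identity in $L^p$, with $\limsup_n\int a_n|D\Psi^j_n|^p\le M'$. Then there is $H\in\mathscr L(\alpha/2,M+N^{p+1}M')$ with energy $E$ such that*

$$\sigma_H(f)=\tfrac12\sigma_F(f)+\tfrac12\sum_j\theta_j\lim_n(\Psi_n^j)_\#\sigma_n\tag{4.1}$$

*for every load for which these limits exist.*

*Proof.* — Choose $\beta_n\to\infty$ with $\beta_n\int|\Psi_n^j-x|^p\to0$ for all $j$. Let $G_n^j$ be the functional (3.1) with $U=\Omega$, $B=a_n^{1/p}I$, $\Psi=\Psi_n^j$ and $\beta=\beta_n$. By Proposition 3.1 and (1.2), a subsequence of

$$H_n=\tfrac12F_{a_n}+\tfrac12\sum_j\theta_jG_n^j$$

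converges to some $H$ in the stated class.

Taking $v=u$ in (3.1) gives $H_n(\cdot,0)\le E_n$. Conversely, let $w_n\to w$ with $H_n(w_n,0)$ bounded. Since $\beta_n\to\infty$, the minimizers in $G_n^j(w_n,0)$ also tend to $w$. Hence $\liminf H_n(w_n,0)\ge E(w)$, and $H$ has energy $E$.

Let $\tau$ be the right side of (4.1). Taking $v=u_n$ in each sheet and using (1.4), we find

$$H(u,t\varphi)\le\liminf_nH_n(u_n,t\varphi)\le E(u)+pt\langle\tau,\varphi\rangle+C|t|^q .$$

Thus $m_H(t\varphi)\le m_H(0)+pt\langle\tau,\varphi\rangle+C|t|^q$ for both signs of $t$. Lemma 1.1 gives $\sigma_H(f)=\tau$. □

For $\omega\in\mathscr C$, let $\delta(\omega)$ be its distance to the gradients.

**LEMMA 4.3.** — *If $\delta(\omega)>1/2$, there is a closed polygon $\gamma$ in $\Omega$, of length $|\gamma|$, with $\int_\gamma\omega>|\gamma|/2$.*

*Proof.* — This is the usual construction of a potential. Suppose that there is no such polygon. Let $v(x)$ be the supremum of $\int_\gamma\omega-|\gamma|/2$ over the polygonal paths from $0$ to $x$. Then $v$ is finite, and

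$$v(y)-v(x)\ge\int_{[x,y]}\omega-|y-x|/2\quad\text{for all }x,y\in\Omega .$$

So $v$ is Lipschitz and $|\nabla v-\omega|\le1/2$ almost everywhere. Dilating and mollifying $v$ gives $\delta(\omega)\le1/2$. □

*Proof of Theorem 4.1.* — Pass to a subsequence with $F_{a_n}\to F$. In case (b), $V_0$ is a subspace by Lemma 2.3 (ii), and necessity follows from Theorem 2.2. For sufficiency, take a basis $f^1,\dots,f^k$ of a complement of $V_0$; we may assume $k\ge1$. In case (a), put $k=1$ and $f^1=f$. In both cases we must realize prescribed measures $\sigma^i\in\mathscr S(f^i)$. Let $u_n^i$ and $\sigma_n^i$ be the potentials and fluxes for $a_n$.

*Step 1: the sets to be moved.* The matrix $\Gamma_n^{ij}=\sigma_n^i\cdot\nabla u_n^j$ is symmetric and nonnegative in both cases. We claim that, along a subsequence, there is a uniformly bounded null sequence $r_n\ge0$ such that $\lim\int r_n\Gamma_n$ is positive definite.

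Start from $r_n=0$. If the limit has a nonzero null vector, the potential of the corresponding load is not jump-free. So Lemma 2.3 (ii) fails for it along the current subsequence. Add to $r_n$ the absolute value of a null sequence for which it fails, and extract again. The rank of the limit increases, and the claim follows after at most $k$ steps.

After a further extraction, the images of $\Gamma_n\,dx$ under $r_n$ converge to a nonnegative matrix measure $\kappa$ on $[0,\infty)$. The matrix $\kappa((0,\infty))$ is positive definite. By changing the basis, or rescaling the load if $k=1$, we make it the identity.

Let $\varepsilon=1/(16k)$. Choose $t>0$ such that $\operatorname{tr}\kappa((0,2t])<\varepsilon$ and $2t$ is not an atom. Put $\eta_n=\min\{1,(r_n/t-1)^+\}$. This is a null sequence, and for large $n$

$$\Big|\int_{\{\eta_n=1\}}\Gamma_n^{ij}-\delta_{ij}\Big|\le\varepsilon,\qquad\int_{\{0<\eta_n<1\}}|\Gamma_n^{ij}|\le\varepsilon.\tag{4.2}$$

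*Step 2: the maps.* Fix $L\ge1$. Consider all sequences

$$\Psi_n(x)=(1-\eta_n(x))\,x+\eta_n(x)\,\gamma\big(Lu_n^l(x)+s_n\big),\tag{4.3}$$

where $1\le l\le k$, $s_n\in\mathbb R$, and $\gamma$ is a closed polygon in $\Omega$, parametrized periodically by arc length. These maps tend to the identity in $L^p$, and

$$D\Psi_n=(1-\eta_n)I+(\gamma-x)\otimes\nabla\eta_n+L\eta_n\,\gamma'\otimes\nabla u_n^l.\tag{4.4}$$

Hence $\int a_n|D\Psi_n|^p\le CL^p$, with $C$ independent of all the choices.

Fix a free ultrafilter on $\mathbb N$. Let $\mathscr K_L\subset\mathscr M^k$ be the bounded set of limits, along this ultrafilter, of the $k$-tuples $((\Psi_n)_\#\sigma_n^i)_i$. For $v\in C^1(\bar\Omega)$,

$$\langle(\Psi_n)_\#\sigma_n^i,\nabla v\rangle=\int f^i\,v(\Psi_n)\to\int f^iv .$$

So the $i$-th component of each element of $\mathscr K_L$ lies in $\mathscr S(f^i)$.

*Step 3: separation.* Put $\tau^i=2\sigma^i-\sigma_F(f^i)\in\mathscr S(f^i)$. We show that $\tau=(\tau^i)$ lies in the weak\* closed convex hull of $\mathscr K_L$ when $L$ is large. If it does not, there are $\omega_1,\dots,\omega_k\in\mathscr C$ with

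$$\sum_i\langle\tau^i,\omega_i\rangle>\sup_{\zeta\in\mathscr K_L}\sum_i\langle\zeta^i,\omega_i\rangle.\tag{4.5}$$

Adding gradients to the $\omega_i$ changes both sides by the same amount. In particular the numbers $\delta(\omega_i)$ are not all zero. We may therefore assume that $\|\omega_i\|\le2$ for all $i$ and that $\delta(\omega_l)=1$ for some $l$. Use this $l$ in (4.3), with the polygon that Lemma 4.3 provides for $\omega_l$.

Consider $\sum_i\int\omega_i(\Psi_n)\cdot D\Psi_n\,\sigma_n^i$. The first two terms of (4.4) contribute at most $C_0$ in absolute value, with $C_0$ independent of $L$, $\gamma$ and the $\omega_i$. By (4.2), the third term contributes at most $2k\varepsilon L$ on $\{0<\eta_n<1\}$.

On $\{\eta_n=1\}$ we have $\Psi_n=\gamma(Lu_n^l+s_n)$. The mean over $s_n$ of the contribution of the third term there is

$$L\sum_i\Big(\frac1{|\gamma|}\int_\gamma\omega_i\Big)\int_{\{\eta_n=1\}}\Gamma_n^{il}\ \ge\ L\big(\tfrac12-2k\varepsilon\big).$$

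Choose each $s_n$ so that the contribution is at least its mean. Then the right side of (4.5) is at least $L/4-C_0$, while the left side is at most $2\sum\|\tau^i\|$. This is a contradiction for

$$L=1+4C_0+8\sum_i\|\tau^i\| .$$

*Step 4: conclusion.* For this $L$, $\tau$ is the limit of a sequence of finite convex combinations of elements of $\mathscr K_L$. Finitely many ultrafilter limits are attained together along a subsequence, because bounded subsets of $\mathscr M$ are weak\* metrizable. So Lemma 4.2 applies to each combination. It gives functionals with energy $E$ in a fixed class $\mathscr L(\alpha/2,M+CL^p)$.

By (1.2) and Lemma 1.1, a cluster point $H$ of these functionals has energy $E$ and satisfies

$$\sigma_H(f^i)=\tfrac12\sigma_F(f^i)+\tfrac12\tau^i=\sigma^i .$$

Take weights $b_n\ge\alpha/2$ with $F_{b_n}\to H$ and $\limsup\int b_n\le M+CL^p$. By Lemma 1.1 they have the required limit fluxes. □

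**COROLLARY 4.4.** — *Let $1<p\le N-1$, and fix a limit energy $E$ and a load. The fluxes converge for every admissible sequence with limit energy $E$ if and only if the limit potential is jump-free.*

*Proof.* — Sufficiency is Theorem 2.2. If the potential is not jump-free, interlace two sequences with different limit fluxes. □

*Example.* — By Proposition 3.1 (a), for every $\varepsilon>0$ the functional

$$E(u)=\int_\Omega|\nabla u|^p+\varepsilon\iint_{\Omega\times\Omega}|u(x)-u(y)|^p\,dx\,dy$$

is a limit energy. Only constants are jump-free. For every nonzero load, all of $\mathscr S(f)$ is therefore attained. For $\varepsilon=0$ the only limit flux is $|\nabla u|^{p-2}\nabla u$.

## 5. THE LIMIT LAGRANGIANS OF LOCAL QUADRATIC ENERGIES

When $E$ is local, Theorem 2.2 fixes all limit fluxes. It does not fix the Lagrangian: a perturbation $\varphi$ can drive currents in closed circuits that no load excites. We now describe this freedom exactly.

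**THEOREM 5.1.** — *Let $p=2$ and $N\ge3$, and let $E$ be a local limit energy. There is a symmetric matrix measure $A$ on $\bar\Omega$ such that $\sigma(v)=A\nabla v$ and $E(v)=\langle A\nabla v,\nabla v\rangle$ for $v\in C^1(\bar\Omega)$. The elements of $\mathscr L$ with energy $E$ are exactly the functionals with domain $\operatorname{dom}E\times\mathscr C$ given by*

$$F(u,\varphi)=E(u)+2\langle\sigma(u),\varphi\rangle+\langle A\varphi,\varphi\rangle+Q(\varphi),\tag{5.1}$$

*where $Q$ is any continuous nonnegative quadratic form on $\mathscr C$ that vanishes on gradients.*

*Moreover, let $m=\sup_{\|\varphi\|\le1}F(0,\varphi)$. The infimum of the $L^1$ bounds $M$ with which $F$ is attained lies between $m$ and $c(N)\,m$.*

*Proof.* — *Step 1: necessity.* Let $F_{a_n}\to F$, with energy $E$. Then $F$ is a quadratic form ([11], Theorem 11.10) with domain $\operatorname{dom}E\times\mathscr C$. Testing with a recovery sequence for $u$ gives

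$$F(u,t\varphi)\le E(u)+2t\langle\sigma(u),\varphi\rangle+Ct^2 .$$

It follows that $F(u,\varphi)=E(u)+2\langle\sigma(u),\varphi\rangle+F(0,\varphi)$.

Define $Ae_i=\sigma(x_i)$, which depends only on $E$. Let $Y_n^i$ be recovery sequences for the coordinates $x_i$, and let $v_n$ be one for $v\in C^1(\bar\Omega)$. For $g\in C^1(\bar\Omega)$, apply Lemma 2.3 (iii) first to $x_i$ and then to $v$:

$$\int g\,\nabla v\cdot d(Ae_i)=\lim_n\int g\,a_n\nabla Y_n^i\cdot\nabla v_n=\int g\,e_i\cdot d\sigma(v).\tag{5.2}$$

Thus $A$ is symmetric and $\sigma(v)=A\nabla v$. By (2.2), $E(v)=\langle\sigma(v),\nabla v\rangle$.

Now let $\varphi$ be of class $C^1$. Take a null sequence with $F_{a_n}(r_n,\varphi)\to F(0,\varphi)$, and put $\zeta_n=\sum_i\varphi_i\nabla Y_n^i$. By Lemma 2.3 (iii) and (5.2),

$$F_{a_n}(r_n,\varphi)\ge2\int a_n\zeta_n\cdot(\nabla r_n+\varphi)-\int a_n|\zeta_n|^2\longrightarrow\langle A\varphi,\varphi\rangle .$$

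Hence the continuous form $Q(\varphi)=F(0,\varphi)-\langle A\varphi,\varphi\rangle$ is nonnegative. It vanishes on gradients, since $F(0,\nabla v)=E(v)$.

*Step 2: $Q=0$ is attained.* Let $D(u)=\int|\nabla u|^2$ and $E'=E-\frac\alpha2D$ on $\operatorname{dom}E$. The form $E'$ is closed, because $E/2\le E'\le E$. Let $T\in C^1(\mathbb R)$ with $|T'|\le1$, and let $(u_n)$ be a recovery sequence. Then

$$E(u)-E(Tu)\ge\frac\alpha2\liminf_n\int\big(1-T'(u_n)^2\big)|\nabla u_n|^2\ge\frac\alpha2\big(D(u)-D(Tu)\big).$$

So $E'$ is a Dirichlet form on $L^2(\Omega)$ with $E'(1)=0$.

The Deny–Yosida approximations of such a form increase to it. They can be written $\iint|u(y)-u(x)|^2dJ_\beta$, where the marginals of $J_\beta$ are $\frac\beta2dx$ ([17], Sections 1.3 and 1.4). By Proposition 3.1 (a), the functionals $F_{\alpha/2}+G_{J_\beta}$ belong to $\mathscr L(\alpha/2,M_0)$, where

$$M_0=\tfrac\alpha2|\Omega|+\sum_iE'(x_i)\le\sum_iE(x_i).$$

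Let $H$ be a cluster point as $\beta\to\infty$. By monotone convergence its energy is $E$.

Jensen's inequality gives $H(0,\varphi)\le\langle\tilde A\varphi,\varphi\rangle$, where $\tilde A$ is a limit, along a further subsequence, of the matrix measures

$$\tfrac\alpha2I\,dx+\iint(y-x)\otimes(y-x)\int_0^1\delta_{x+t(y-x)}\,dt\ dJ_\beta .$$

Step 1, applied to $H$, shows that $A\le\tilde A$. On the other hand,

$$\tilde A(\bar\Omega)\xi\cdot\xi=E(\xi\cdot x)=A(\bar\Omega)\xi\cdot\xi\quad\text{for all }\xi .$$

Therefore $\tilde A=A$, and $H$ is the functional (5.1) with $Q=0$.

*Step 3: closed circuits.* Let $b\in C(\bar\Omega)$ be positive. In $L^2(b\,dx;\mathbb R^N)$, with norm $\|\cdot\|_b$, let $P$ be the orthogonal projection onto the complement of $\nabla H^1(\Omega)$. We claim that, for every self-adjoint operator $0\le T\le I$ on $\operatorname{Ran}P$,

$$(TP\varphi,P\varphi)_b\quad\text{can be added at cost }N^3\int b.\tag{5.3}$$

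Let $\eta$ be a continuous field of $N\times k$ matrices on $\bar\Omega$. Apply Proposition 3.1 (b) with $U=\Omega\times(0,1)^k$, $\Psi(x,z)=x$ and $\beta=0$. It shows that

$$Q_R(\varphi)=\min_v\int_U\Big(b\,\big|\nabla_xv+R^{-1}\eta\nabla_zv+\varphi\big|^2+R^{-2}|\nabla_zv|^2\Big)$$

can be added at cost $N^3\int b$, whatever $R>0$, $k$ and $\eta$ are. We show that

$$\lim_{R\to\infty}Q_R(\varphi)=\min_{\lambda\in\mathbb R^k}\big\{\|P(\varphi+\eta\lambda)\|_b^2+|\Omega||\lambda|^2\big\}.\tag{5.4}$$

The upper bound comes from $v=g(x)+R\lambda\cdot z$. For the lower bound, let $v_R$ be a minimizer with mean zero, and let $w_R=v_R/R$. Then $\nabla_zw_R$ is bounded in $L^2$ and $\nabla_xw_R\to0$. Along a subsequence, $w_R$ converges weakly in $H^1(U)$ to a function of $z$ alone. Hence $\lambda_R(x)=\int\nabla_zw_R\,dz$ converges weakly to a constant. By Jensen's inequality,

$$Q_R(\varphi)\ge\|P(\varphi+\eta\lambda_R)\|_b^2+\int_\Omega|\lambda_R|^2,$$

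and (5.4) follows by weak lower semicontinuity.

The right side of (5.4) equals $((I+S)^{-1}P\varphi,P\varphi)_b$, where $S=|\Omega|^{-1}\sum_lP\eta^l\otimes P\eta^l$ and the $\eta^l$ are the columns of $\eta$. By density, (5.3) holds for $T=(I+S)^{-1}$ with any nonnegative $S$ of finite rank.

For a general $T$, let $\Pi_j$ be finite-rank orthogonal projections increasing to $I$. The operators $I-(1-1/j)\Pi_j(I-T)\Pi_j$ are of the preceding form and converge strongly to $T$. This proves (5.3).

*Step 4: arbitrary $Q$.* The little Grothendieck theorem ([18], Section 5) states that a bounded operator $L$ from real $C(\bar\Omega)$ to a Hilbert space satisfies $\|Lg\|^2\le\frac\pi2\|L\|^2\int g^2d\mu$ for some probability measure $\mu$. Applying it to each component of $\varphi$, we obtain a measure $\mu$ with

$$Q(\varphi)\le\int|\varphi|^2d\mu,\qquad\mu(\bar\Omega)\le\tfrac\pi2N^2\|Q\|,$$

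where $\|Q\|=\sup_{\|\varphi\|\le1}Q(\varphi)$.

For $0<t<1$, choose a smooth mollifier $\rho_t$ with support so small that $\varphi_t(x)=(\varphi*\rho_t)(tx)$ is defined on $\bar\Omega$. The form $Q_t(\varphi)=Q(\varphi_t)$ is defined on $L^2$ and vanishes on $\nabla H^1$. It satisfies

$$Q_t(\varphi)\le\int b_t|\varphi|^2,\qquad b_t(y)=1-t+\int\rho_t(tx-y)\,d\mu(x).$$

It is therefore of the form (5.3). As $t\to1$, we have $Q_t\to Q$ pointwise on $\mathscr C$ and $\int b_t\to\mu(\bar\Omega)$. So $Q$ can be added to $H$ at cost $\frac\pi2N^5\|Q\|$.

Finally, $\sum_iE(x_i)=\sum_iF(0,e_i)\le Nm$ and $\|Q\|\le m$, which gives the bound $c(N)m$. Conversely, every $F\in\mathscr L(\alpha,M)$ satisfies $F(0,\varphi)\le M\|\varphi\|^2$, so $M\ge m$. □
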